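# Certifying Incremental Dissipativity of One Convolution Filter: coNP-Completeness, PSPACE-Completeness and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental sector bounds generalize Lipschitz bounds, and a linear matrix inequality (LMI) certifies them for a convolutional layer. We determine the cost of removing the conservatism of this certificate for the smallest such layer: one scalar, one-dimensional filter followed by a ReLU. The Lipschitz constant of this layer is the peak of a frequency response. In contrast, testing its passivity index is coNP-complete at inverse polynomial precision, PSPACE-complete at inverse exponential precision, and undecidable when an exact answer is required. Undecidability holds for a fixed filter length, and the sector bounded filters of that length do not form a semialgebraic set.

**Index Terms:** Convolutional Networks, Passivity Theory, Wiener Systems, Computational Complexity

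## I. Introduction

Neural networks can be certified against adversarial perturbations by bounding output increments in terms of input increments. Semidefinite programs provide such bounds for dense networks [2], for convolutional networks independently of the input size [3], [4], and for networks in feedback loops [5]. Scaled relative graphs provide related bounds for interconnections of filters and static nonlinearities [6].

Aquino, Rahnama, Seiler, Lin and Gupta [1] replace the Lipschitz bound with an incremental sector bound, whose two slopes can be chosen separately. They certify each layer by an LMI and then compose the resulting passivity indices. Their test for convolutional layers [1, Corollary 2] is only sufficient. Since it concerns a single layer, one might hope to replace it with an exact or nearly exact test.

In this work, we determine what such a test must cost, already for one channel in one dimension. There are three conclusions. First, resolving the passivity index to within $1/N$ is coNP-complete when $N$ is written in unary. Second, it is PSPACE-complete when $N$ is written in binary. Third, the exact question is undecidable, and no finite system of matrix inequalities describes its answer. The hard instances are small perturbations of one fixed filter. The worst activation patterns of that filter arrange themselves into evenly spaced clusters, whose shapes can spell any word.

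Lipschitz computation and verification are known to be hard for networks with freely chosen weight matrices [7], [8]. Stability is undecidable for switched systems [9] and neural feedback loops [10], and need not be a semialgebraic property [11]. Those constructions use arbitrary matrices or feedback, and a single filter has neither. We know of no earlier hardness result for this case.

Several ideas are borrowed. Sets with distinct differences were used to embed graphs in circulant graphs in [12]. Translation-invariant energies were made to encode computations in [13], [14], and exponential precision was linked to PSPACE in [15]. The matrix encoding of Post's problem goes back to [16]. Our main estimate is what statistical mechanics calls a Peierls condition.

## II. Background

A *kernel* is a finitely supported function on $\mathbb Z$, identified with its convolution operator. Products of kernels are convolutions, $K^\top(j)=K(-j)$, and $\mathbf e_j$ is the impulse at $j$. Scalars denote multiples of the identity. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_S^2=\sum_{i\in S}x_i^2$. Quadratic forms are identified with symmetric matrices and evaluated on finitely supported vectors.

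*Sector boundedness:* Fix rationals $\delta\ge0$ and $\nu<0$, and put $\kappa=1-4\delta\nu\ge1$. Let the difference quotients of the activation $\phi$ have infimum $0$ and supremum $1$, as for ReLU, tanh and softplus. A kernel $h$ and a bias $b$ define, at each input length $n$, the layer $y=\phi(h\circledast x+b)$ with circular convolution.

**Definition II.1.** The filter $h$ is *admissible* if, at every length and for every pair of inputs, the increments satisfy
$$\langle\Delta_x,\Delta_y\rangle\ge\delta\|\Delta_y\|^2+\nu\|\Delta_x\|^2.$$
Its *passivity index* is
$$\nu^*(h)=\inf_{\|x\|=1}\ \sum_{i\in\mathbb Z}\min\{0,\ x_i(hx)_i-\delta(hx)_i^2\}.\tag{1}$$

This is the sector condition of [1], with $\mathbf Q=-\delta\mathbf I$, $\mathbf S=\frac12\mathbf I$ and $\mathbf R=-\nu\mathbf I$. For $\nu\ge0$ it can hold only for multiples of $\mathbf e_0$, so $\nu<0$ is the case of interest.

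**Lemma 1.** *The filter $h$ is admissible if and only if $\nu^*(h)\ge\nu$. With $G=h^\top/(2|\nu|)$ and $\xi$ the restriction of $x$ to $S\subseteq\mathbb Z$,*
$$\frac{\nu^*(h)-\nu}{|\nu|}=\inf_{S,\ \|x\|=1}\Big[\|(1+G)\xi\|_S^2-\kappa\|G\xi\|^2+\|x+G\xi\|^2_{\mathbb Z\setminus S}\Big].\tag{2}$$

*Proof.* Each output increment is the preactivation increment times a number in $[0,1]$, and the supply is concave in that number. If $\nu^*\ge\nu$, applying (1) to more and more periods of $\Delta_x$ therefore proves admissibility.

Conversely, let a finitely supported $x$ witness $\nu^*<\nu$. Translates of $h\neq0$ are linearly independent. For large $n$, we can therefore prescribe the preactivations on the support of $hx$. Choose them so that $\phi'$ exists, is close to $1$ where the summand in (1) is negative, and is close to $0$ elsewhere. A small increment along $x$ then violates the sector condition.

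For (2), let $H$ be $h$ followed by restriction to $S$. Then $\nu^*$ is the infimum over $S$ of $\inf_{\|x\|=1}(\langle x,Hx\rangle-\delta\|Hx\|^2)$. The inner infimum is unchanged by transposing $H$. This is clear for $\delta=0$, and otherwise the infimum equals $\frac1{4\delta}-\delta\|H-\frac1{2\delta}\|^2$. Now substitute $H^\top x=2|\nu|G\xi$. ∎

*A normal form:* Let $k=20$ and let $P$ be a large integer. For a kernel $E$, a number $|\omega|<1$, and $\xi$ supported in $S$, define
$$\Phi_S(\xi)=\|(E-k)\xi\|_S^2+\kappa\big(P\langle\xi,E\xi\rangle-\|E\xi\|^2\big)+\omega\|\xi\|^2.\tag{3}$$
Put $\lambda=\kappa P/2-k$, $v=k^2+\omega$ and $s=\sqrt{\kappa/((\kappa-1)v+\lambda^2)}$. Let $g=(1-\lambda s)/(\kappa-1)$ if $\kappa>1$, and $g=(vs^2-1)/2$ if $\kappa=1$. Then
$$(1+g)^2-\kappa g^2=vs^2,\qquad 1+g-\kappa g=\lambda s.$$
Associate with $(E,\omega)$ the filter for which $G=g+sE$. The first two terms in (2) then sum to $s^2\Phi_S(\xi)$. Hence **this filter is admissible exactly when $\Phi_S\ge0$ for all finite $S$.** Taking $x=-G\xi$ off $S$ also shows that, for $\xi\ne0$ and $a>0$,
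$$\Phi_S(\xi)\le-a\|\xi\|^2\ \Longrightarrow\ \nu^*\le\nu-\frac{|\nu|s^2a}{1+\|G\|^2}.\tag{4}$$
Every subinterval of $(-1,1)$ contains a rational $\omega$ for which $s$ and $g$ are rational. One can be found in polynomial time, by bisection on $s$ when $\kappa>1$.

## III. Enforcing Structure on Activation Patterns

In this section, $c,C>0$ and the constants in $O(\cdot)$ are independent of $P$, $S$ and $\xi$. We take $P$ sufficiently large.

*a) Strands:* A *label* is an element of $\mathbb Z_3\times\{0,\dots,7\}\times\{1,\dots,k\}$, consisting of a clock, a letter and an index. Split the indices into five *groups* of four. Fix integers $a(\ell)$, one for each label, with two properties:

1. For each clock and letter, they sum to zero over each group.
2. Two sums of three of them are equal only if the multisets of labels are equal.

Such integers exist. A relation violating the second property has at most six nonzero coefficients, which sum to zero. A nonzero combination of group constraints with coefficient sum zero has at least eight. So each unwanted relation cuts out a proper subspace of the solutions of the group constraints. Put $A=\max|a(\ell)|$.

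A word $(\sigma_t)_{t\in\mathbb Z}$, an origin $o$ and an orientation $\pm$ define a *strand* $T=\bigcup_tK_t$, with *clusters*
$$K_t=\{o\pm(tP+a(t\bmod3,\sigma_t,j)):1\le j\le k\}.$$
The *lag* of two points is the difference of their values of $t$. By the second property,
$$\tau P+a(\ell)-a(\ell')\ \text{ determines }(\tau,\ell,\ell')\text{ whenever }\ell\ne\ell'.\tag{5}$$
A cluster, as a set, determines its center $o_K$, which is the mean of its points. By (5) it also determines its orientation and labels.

For $r=1,2$, let $D_r$ consist of all differences of distinct points of a strand whose lag is at most $r$ in absolute value. Such points have distinct labels. Write $i\sim j$ if $i-j\in D_1$.

A point $i\in S$ is *$R$-bad* if no strand agrees with $S$ on $[i-RP,i+RP]$. It is *bad* if it is $5$-bad, and *good* otherwise. Let $B_R(\xi)$ be the sum of $\xi_i^2$ over $R$-bad points, and put
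$$\mathcal Q(\xi)=B_5(\xi)+\sum_{i,j\in S,\ i\sim j}(\xi_i-\xi_j)^2.$$
A family of forms $\Delta_S$ is *$R$-local* if row $i$ is supported in, and determined by, $S\cap[i-RP,i+RP]$.

**Lemma 2.** *For integers $R\ge5$, we have $B_R\le CR^2\mathcal Q$. If an $R$-local family vanishes on strands, then $\Delta_S(\xi)$ depends only on the values of $\xi$ at $R$-bad points.*

*Proof.* From a good point $i$, walk from cluster to cluster in both directions. If the first $R+1$ steps each way meet only good points, their local strands fit together, and $i$ is not $R$-bad. So each good $R$-bad point is joined to a bad point by a $\sim$-path of length at most $R+1$. Apply Cauchy–Schwarz along these paths. Each edge or endpoint is used $O(R)$ times, since an interval of length $P$ contains at most $2k$ good points.

For the second statement, the row of a point that is not $R$-bad is a row of $\Delta_T=0$ for some strand $T$. ∎

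A *cell* is a set $S\cap[i-2A,i+2A]$ with $i$ good. Cells are clusters, and their centers are at least $P$ apart. Consecutive cells form oriented *chains*. Points outside cells are bad, and the points of an end cell of a chain are $10$-bad.

*b) A pair interaction:* Put $D_\times=(D_1-D_1)\setminus(D_2\cup\{0\})$. No two points of a strand differ by an element of $D_\times$. Define
$$J=(3k-1)\mathbf e_0-1_{D_1}+2|D_1|^2\,1_{D_\times},$$
so that $\|J\|_1=O(1)$. Let $\mathcal N(i)=\{i\}\cup\{j\in S:j\sim i\}$. Call $i\in S$ *regular* if $\mathcal N(i)$ consists of three consecutive clusters of a strand, with $i$ in the middle one.

**Lemma 3.** *If no two points of $\mathcal N(i)$ differ by an element of $D_\times$, then $|\mathcal N(i)|\le3k$, with equality only if $i$ is regular.*

*Proof.* For each neighbor $j$, write $j-i=\tau_jP+a(\ell_j)-a(\ell_j')$ with $|\tau_j|\le1$ and $\ell_j\ne\ell'_j$. Distinct neighbors $j,l$ satisfy $j-l\in D_2$. Thus $\{\ell_j,\ell_l',m'\}=\{\ell_j',\ell_l,m\}$ as multisets, for some labels $m\ne m'$. Exactly one of $\ell_j=\ell_l$ and $\ell_j'=\ell_l'$ follows.

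If any two pairs in a family agree in exactly one coordinate, then all of them agree in the same coordinate. After a reflection, we may assume that all $\ell_j'$ equal one label, which we assign to $i$. The points of $\mathcal N(i)$ are then $o+\tau_jP+a(\ell_j)$ for a common $o$, with $\tau_i=0$. By (5), points with equal $\tau_j$ share their clock and letter, and the clock advances with $\tau_j$. So $\mathcal N(i)$ lies in three consecutive clusters. ∎

*c) An averaging kernel:* Put
$$\beta=\frac1P\sum_{j=0}^{P-1}\mathbf e_j,\qquad\Pi=(\beta\beta^\top)^2,\qquad W=P\Pi,\qquad V=\kappa(PW-W^2).$$
The kernel $W$ is supported in $(-2P,2P)$, and $0\le W\le1$. Convolving the two triangular kernels gives $W\ge1/64$ on $[-P,P]$. For every $j$,
$$\sum_\tau W(j+\tau P)=1,\qquad\sum_\tau V(j+\tau P)=0.\tag{6}$$
Since $(\mathbf e_0-\mathbf e_1)\beta=(\mathbf e_0-\mathbf e_P)/P$, the second differences of $W$ are $O(P^{-2})$ and those of $V$ are $O(P^{-1})$. We also have
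$$P^2\|(\mathbf e_0-\mathbf e_1)Wx\|^2\le C\langle x,Vx\rangle.\tag{7}$$
To see this, let $F(\theta)\in[0,1]$ be the symbol of $\beta\beta^\top$. Then $P^2\sin^2(\theta/2)F=\sin^2(P\theta/2)$. Averaging
$$\sin^2(P\theta/2)\le2\sin^2(l\theta/2)+2\sin^2((P-l)\theta/2)$$
over $P/4\le l\le3P/4$ bounds this quantity by $C(1-F)$. The symbols of $W$ and $V$ are $PF^2$ and $\kappa P^2F^2(1-F^2)$, so (7) follows.

Call a vector *balanced* if it is supported within $A$ of a cluster center and has zero sum and zero first moment. For a cell $K$, the vector $\rho_K=1_K-k\mathbf e_{o_K}$ is balanced. Summing by parts twice gives
$$\|W\rho_K\|_\infty=O(P^{-2}),\qquad\|V\rho_K\|_\infty=O(P^{-1}).\tag{8}$$
Let $\bar\xi_K$ be the mean of $\xi$ on $K$, and define
$$\tilde\xi=\xi-\sum_{\text{cells }K}\bar\xi_K\rho_K,\qquad\mathcal E=\langle\tilde\xi,V\tilde\xi\rangle+\|W\tilde\xi-k\xi\|_S^2.$$
Put $n_t=(W1_S)(tP)$. The block $S\cap[tP,(t+1)P)$ has at most $64n_t$ points. The block and its points are *crowded* if $n_t\ge3k/2$.

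**Lemma 4.** *We have $\sum_{i\text{ crowded}}\xi_i^2\le C\mathcal E$ and $\langle\xi,J\xi\rangle\ge c\mathcal Q-C\mathcal E$.*

*Proof.* Put $w=W\tilde\xi$, $u_t=w_{tP}/k$, and
$$f_t=\sum_{i\in S,\ |i-tP|\le20P}(\xi_i-u_t)^2.$$

1) *Claim 1: $\sum_tf_t\le C\mathcal E$.* Split $\xi_i-u_t$ into $\xi_i-w_i/k$ and $(w_i-w_{tP})/k$. The first part is controlled by $\mathcal E$ directly. By Cauchy–Schwarz, the second contributes at most $CP^2\|(\mathbf e_0-\mathbf e_1)w\|^2$ in total, and (7) applies. Since $J$ has $O(1)$ nonzero entries, it follows that
$$\sum_{i,j\in S}|J(i-j)|(\xi_i-\xi_j)^2\le C\mathcal E.\tag{9}$$

2) *Claim 2: The sum of $\xi_i^2$ over a crowded block is at most $Cf_t$.* By Cauchy–Schwarz and (8),
$$|ku_t-n_tu_t|\le\sqrt{n_tf_t}+CP^{-2}\big(|u_t|+\sqrt{f_t}\big).$$
If $n_t\ge3k/2$, this gives $n_tu_t^2\le Cf_t$. The claim and the first assertion of the lemma follow.

3) *Claim 3: $\langle\xi,J\xi\rangle\ge\sum_{i\text{ irregular}}\xi_i^2-C\mathcal E$.* By (9), the left side is at least $\sum_i(J1_S)_i\xi_i^2-C\mathcal E$. Let $S_1$ consist of the points with a partner in $S$ at a difference in $D_\times$. Let $S_2$ consist of those $i$ for which $\mathcal N(i)$ contains such a pair. Lemma 3 gives, on $S$,
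$$J1_S\ge1_{\rm irregular}-|D_1|1_{S_2}+2|D_1|^21_{S_1}.$$
Every point of $S_2$ has a neighbor in $S_1$. Hence $\|\xi\|_{S_2}^2\le2|D_1|\|\xi\|_{S_1}^2+C\mathcal E$, which proves the claim.

4) *Claim 4: Within $12P$ of each bad point $i$ there is an irregular or crowded point.* Suppose that all points in this range are regular. Extending one cluster at a time gives a strand $T$ through $i$ whose clusters up to lag $11$ lie in $S$. Since $i$ is bad, some $j\in S\setminus T$ has $|j-i|\le5P$. In the same way, $S$ contains a strand segment $T'$ through $j$, extending to lag $4$.

If $l\in T\cap T'$, then the $3k$ points of $\mathcal N(l)$ all lie in $T$. Since $T'$ is connected under $\sim$, this would force $j\in T$. So $T$ and $T'$ are disjoint. For the block containing $j$, each contributes $k+O(P^{-2})$ to $n_t$, by (6) and (8). Thus $j$ is crowded.

Finally, let $i$ be bad and lie in an uncrowded block $t$. Claim 4 provides an irregular or crowded $l$ with $|\xi_i|\le|\xi_l|+2\sqrt{f_t}$. Uncrowded blocks have $O(1)$ points, so each $l$ and each $t$ is used $O(1)$ times. With (9), this gives $\mathcal Q\le C(\mathcal E+\sum_{\rm irregular}\xi_i^2)$. Claim 3 completes the proof. ∎

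*d) The base filter:* We now combine $W$ and $J$ in a single kernel.

**Theorem 5.** *There are an integer $P$, rational $E,\omega,\chi$, and $c_0>0$ such that the forms (3) have the following properties.*

*(a) $\Phi_S(\xi)\ge c_0\mathcal Q(\xi)$ for all finite $S$ and all $\xi$ supported in $S$.*

*(b) For every strand $T$, the matrix of $\Phi_T$ annihilates $1_T$. It multiplies by $\chi$ every balanced vector supported on a cluster of $T$.*

*Proof.* Take $P$ to be a fourth power, and put $\eta=P^{-1/4}$, $\varepsilon=\eta/(\kappa P)$ and $\zeta=P^{-1/2}$. All differences within a strand lie in $\Lambda=P\mathbb Z+[-2A,2A]$. For $H\in\{W,V\}$, let $H^\flat$ equal $H$ off $\Lambda$, and set
$$H^\flat(\tau P+j)=H(\tau P)+\tfrac j2\big(H(\tau P+1)-H(\tau P-1)\big),\qquad|j|\le2A.$$
These kernels are symmetric and still satisfy (6). Moreover, $\|W^\flat-W\|_1=O(P^{-2})$ and $\|V^\flat-V\|_1=O(P^{-1})$.

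Let $d_1,\dots,d_q$ list the elements of $\Lambda\cap[1,4P+2A]$. The number $q$ is independent of $P$. For kernels $z_1,\dots,z_{q+5}$ supported in $\Lambda$, set
$$Z=\sum_{j}\big(\mathbf e_{10Aj}z_j-(\mathbf e_{10Aj}z_j)^\top\big),\qquad E=W^\flat+\varepsilon J+Z.$$
If $\xi$ is supported on a strand $T$, the terms of $Z\xi$ lie in the sets $o\pm10Aj+P\mathbb Z+[-3A,3A]$. These sets are disjoint from each other and from $T$. Hence
$$Z\xi=0\text{ on }T,\qquad\|Z\xi\|^2=2\sum_j\|z_j\xi\|^2.\tag{10}$$

Put $E_1=W^\flat+\varepsilon J$ and $V_1=\kappa(PE_1-E_1^2)$. Since $Z$ is skew and commutes with $E_1$, the last two terms of (3) have kernel $V_1-\kappa Z^\top Z+\omega$. Expanding gives
$$V_1=V^\flat+\eta J-2\eta\Pi J+H_0,\qquad\|H_0\|_1=O(P^{-1}).\tag{11}$$
The entries of $\Pi J$ are also $O(P^{-1})$. Choose
$$z_j=\zeta\mathbf e_0+\zeta_j\mathbf e_{d_j},\qquad2\kappa\zeta\zeta_j=(V_1-V^\flat-\eta J)(d_j)\qquad(j\le q).$$
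Let $z_{q+1}=\zeta\mathbf e_0$, and let the last four $z_j$ vanish. Then $\|Z\|_1=O(P^{-1/2})$, and $E$ is supported in $[-5P,5P]$. Choose $\omega=O(P^{-1})$ so that $V_1-\kappa Z^\top Z+\omega$ equals $V^\flat+\eta J$ at $0$. By (10), on every strand,
$$\Phi_T(\xi)=\langle\xi,(V^\flat+\eta J)\xi\rangle+\|(W^\flat+\varepsilon J-k)\xi\|_T^2.\tag{12}$$
For general $S$, we compare $\Phi_S$ with
$$\Psi_S(\xi)=\langle\tilde\xi,V^\flat\tilde\xi\rangle+\eta\langle\xi,J\xi\rangle+\|W^\flat\tilde\xi+(\varepsilon J+Z-k)\xi\|_S^2.$$

1) *Claim 1: Part (b) holds, and $\Psi_T=\Phi_T$ on strands.* The kernels $W^\flat,V^\flat$ are affine on each interval of $\Lambda$. They therefore map balanced vectors to vectors that vanish on $o+P\mathbb Z+[-A,A]$. Applying this to the $\rho_K$ gives $\Psi_T=\Phi_T$. Together with (6), it also gives $W^\flat1_T=k$ and $V^\flat1_T=0$ on $T$.

On $T$ we have $(J\xi)_i=3k\xi_i-\sum_{j\in\mathcal N(i)}\xi_j$. Thus (12) yields (b), with $\chi=3k\eta+(3k\varepsilon-k)^2$.

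2) *Claim 2: $\Psi_S\ge(\frac12-C\eta)\mathcal E+(c\eta-CP^{-1})\mathcal Q$.* Write $\tilde\xi=\xi^\circ+\xi^\perp$, where $\xi^\circ=k\sum_K\bar\xi_K\mathbf e_{o_K}$. Points outside cells or in end cells are $10$-bad, so Lemma 2 gives
$$\|\xi^\perp\|^2+\|(\mathbf e_0-\mathbf e_P)\xi^\circ\|^2\le C\mathcal Q.$$
Let $H$ be $W^\flat-W$ or $V^\flat-V$. By (6), $H=(\mathbf e_0-\mathbf e_P)H'$ with $\|H'\|_1\le C\|H\|_1$. Also, $H$ vanishes on $P\mathbb Z$, so $\langle\xi^\circ,H\xi^\circ\rangle$ involves only cells whose points are $10$-bad. Consequently,
$$\|H\tilde\xi\|^2\le C\|H\|_1^2\mathcal Q,\qquad|\langle\tilde\xi,H\tilde\xi\rangle|\le C\|H\|_1\mathcal Q.$$
At a good point, $(Z\xi)_i=0$ and $(J\xi)_i=\sum_{j\in\mathcal N(i)}(\xi_i-\xi_j)$. At a bad point, both expressions involve only $10$-bad points. Hence $\|(\varepsilon J+Z)\xi\|_S^2\le CP^{-1}\mathcal Q$. The claim follows from Lemma 4 and $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$.

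3) *Claim 3: $|\Phi_S-\Psi_S|\le CP^{-1/2}\mathcal Q+C\eta\mathcal E$.* The vectors in (8) have supports of length $O(P)$ with bounded overlap. Therefore
$$\|W^\flat(\xi-\tilde\xi)\|\le CP^{-3/2}\|\xi\|,\qquad\|V^\flat(\xi-\tilde\xi)\|\le CP^{-1/2}\|\xi\|.$$
Since $\|E-k\|=O(P)$, equation (11) gives
$$|\Phi_S(\xi)-\Psi_S(\xi)|\le CP^{-1/2}\|\xi\|^2+2\eta|\langle\xi,\Pi J\xi\rangle|.$$
The matrix $\Pi J$ has norm $O(1)$. Its columns at uncrowded points of $S$ form a matrix with absolute row sums $O(P^{-1})$ and column sums $O(1)$, hence with norm $O(P^{-1/2})$. So
$$|\Phi_S(\xi)-\Psi_S(\xi)|\le CP^{-1/2}\|\xi\|^2+C\eta\sum_{i\text{ crowded}}\xi_i^2.$$
The family $\Phi_S-\Psi_S$ is $30$-local and vanishes on strands. We may therefore restrict $\xi$ to the $30$-bad points before applying this bound. Lemmas 2 and 4 then give the claim.

Claims 2 and 3 yield $\Phi_S\ge(\frac12-C\eta)\mathcal E+(c\eta-CP^{-1/2})\mathcal Q$. Since $\eta=P^{-1/4}$, part (a) holds for large $P$. ∎

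## IV. Encoding Computations in One Filter

Fix the data of Theorem 5. Constants may now depend on $P$, $\delta$ and $\nu$. Every word gives a strand on which the base filter is exactly critical. The next lemma lets us break these ties as we choose.

**Lemma 6.** *Let $\Gamma$ be a symmetric rational kernel supported in $\Lambda\cap[-nP,nP]$, with $\Gamma(0)=0$ and $\|\Gamma\|_1\le\gamma$ for a sufficiently small rational $\gamma>0$.*

*(a) A rational filter of length $O(n)$ and bounded $\ell^1$ norm can be computed in polynomial time, with forms $\Phi'_S=\Phi_S+\Delta_S+\Xi_S$. Here $\Delta_S$ is $O(n)$-local, has norm $O(\gamma)$ and equals $\langle\xi,\Gamma\xi\rangle$ on strands, while $0\le\Xi_S(\xi)\le C\gamma^2\|\xi\|^2$.*

*(b) If $n=2$, a rational filter supported in $[-5P,5P]$ can be computed such that $\|\Phi_S'-\Phi_S\|\le C\gamma$ and $\Phi'_T=\Phi_T+\langle\xi,\Gamma\xi\rangle$ on strands. For real $\Gamma$, there is a real filter with these properties that depends semialgebraically on $\Gamma$.*

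*Proof.* (a) Let $\Gamma_+$ be the restriction of $\Gamma$ to the positive integers. Subtract $\Gamma_+/(2\kappa\zeta)$ from $z_{q+1}$. Let $\Delta_S$ be the part of the resulting change in (3) that is linear in $\Gamma$. By (10), it has the stated value on strands. The quadratic part has norm at most $C\gamma^2$. Increase $\omega$ by an amount between $C\gamma^2$ and $2C\gamma^2$ that makes the filter rational.

(b) Subtract $\Gamma(d_j)/(2\kappa\zeta)$ from each $\zeta_j$. By (10), the form on strands changes by $\Gamma$ plus a scalar of size $O(\gamma)$. Cancel this scalar by adjusting $\omega$. This gives the real filter.

To make it rational, increase $\omega$ by a rational $\omega_1\in(0,\gamma^2)$ for which $s,g$ are rational. By Lagrange's theorem, $\omega_1/(2\kappa)=t_1^2+\dots+t_4^2$ with rational $t_j$. Setting $z_{q+1+j}=t_j\mathbf e_0$ cancels $\omega_1$ on strands. ∎

We first treat finite precision. Filters are given by listing all their coefficients on an interval $[-r,r]$.

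**Theorem 7.** *Given an integer $N$ and a rational filter with $\|h\|_1\le N$, consider the promise problem of accepting when $\nu^*(h)\ge\nu$ and rejecting when $\nu^*(h)<\nu-1/N$. It is coNP-complete for unary $N$ and PSPACE-complete for binary $N$.*

*Proof.*

1) *Claim 1: The problems lie in coNP and PSPACE, respectively.* Suppose that a unit vector $x$ witnesses $\nu^*<\nu-1/N$, and let $S$ index its negative summands in (1). The sum over $S$ is a quadratic form of bandwidth $2r$. The matrix of absolute values of its entries has norm at most $N+\delta N^2$.

Cut $x$ into blocks of length $m$ at a random offset. The expected sum of the values on the blocks differs from the value on $x$ by at most $2r(N+\delta N^2)/m$. So for some $m$ polynomial in $r,N$, a normalized block has value below $\nu-1/(2N)$. After rounding its entries to $O(\log(mN))$ bits, it still witnesses $\nu^*<\nu$.

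For unary $N$ this witness has polynomial size. For binary $N$ it can be guessed and checked from left to right, storing $O(r)$ entries, a counter and two running sums. Savitch's theorem then applies.

2) *Claim 2: The following word problem is NP-hard for unary $p$ and PSPACE-hard for binary $p$.* The input consists of $n$ in unary, an integer $p\ge n$, and a list of forbidden triples $(\sigma,\sigma',\tau)$ with $1\le\tau\le n$. A word over $\{0,\dots,7\}$ is *legal* if no $(\sigma_t,\sigma_{t+\tau},\tau)$ is forbidden. The task is to distinguish two cases:

- (Y) Some legal bi-infinite word of period at most $p$ contains $0$.
- (N) No legal word of length $2p+1$ has $0$ in the middle.

Take a nondeterministic machine and an input on which it uses $m\ge2$ tape squares and always halts within $t_0$ steps. Restart it after acceptance, and write its configurations one after another. The standard tableau encoding [17] gives polynomially many tiles, with forbidden pairs at distances $1$ and $m$. The allowed sequences that begin with a distinguished start tile are the transcriptions of runs. Let each tile record its column and row parity, so that equal tiles are forbidden at both distances.

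If some run accepts, there is a periodic sequence of period at most $2m(t_0+1)$ containing the start tile. Otherwise a sequence beginning with the start tile has at most $m(t_0+2)$ tiles.

To reduce the alphabet, greedily assign to the tiles polynomially bounded positions $s_i\ge2$ whose differences $s_i-s_{i'}$, $i\ne i'$, are all distinct. Take $L_0>2\max s_i+2$. Encode tile $i$ as a block of length $L_0$: a marker $0$ or $1$, then $2$'s, a single $3$ at position $s_i$, and then $4$'s.

Constraints at lags up to $L_0$ enforce this format after any marker, and allow the marker $0$ only for the start tile. A forbidden tile pair $(i,i')$ at distance $d$ becomes the triple $(3,3,dL_0+s_{i'}-s_i)$. The distinct differences ensure that no allowed pair is excluded. Taking $p=2L_0m(t_0+2)$ proves the claim.

3) *Claim 3: The word problem reduces to our problem with $N=O(p^8)$.* A *violation* in $S$ is a pair of cells $K,K'$ in one chain, with $K'$ lying $\tau$ steps after $K$, whose letters and lag are forbidden. Write $\xi_{K,j}$ for the value at the point of $K$ with index $j$. Define
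$$\Theta_S(\xi)=\sum_{\text{violations}}\xi_{K,1}\xi_{K',2}-\vartheta\sum_{\sigma(K)=0}\xi_{K,1}\xi_{K,2},\qquad\vartheta=c_1p^{-2}.$$
This family is $O(n)$-local and has norm $O(n)$. By (5), on strands it is given by a symmetric kernel $\Gamma_0$ supported in $\Lambda\setminus\{0\}$, with $\|\Gamma_0\|_1=O(n)$. Apply Lemma 6(a) to $\mu\Gamma_0$, where $\mu=c_2p^{-5}$. We choose the rational constant $c_1$ small, and then $c_2$ small.

In case (N), let $S$ be finite and put $X=\sum_{\text{violations}}\xi_{K,1}^2$. Use $xy\ge\frac12x^2-\frac12(x-y)^2$ and Cauchy–Schwarz along chains. This shows that the first sum in $\Theta_S$ is at least $X/2-Cp^3\mathcal Q$.

Each cell with letter $0$ lies within $p$ steps of the first cell of a violation or of an end cell. Hence
$$\sum_{\sigma(K)=0}|\xi_{K,1}\xi_{K,2}|\le Cp^2(X+\mathcal Q).$$
For small $c_1$ we obtain $\Theta_S\ge-Cp^3\mathcal Q$. Lemma 2 gives $|\Delta_S-\mu\Theta_S|\le C\mu p^3\mathcal Q$. Thus $\Phi_S'\ge(c_0-C\mu p^3)\mathcal Q\ge0$, and the filter is admissible.

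In case (Y), let $T$ spell the periodic word, and let $\xi$ be the indicator of many consecutive clusters. By Theorem 5(b), $\Phi_T(\xi)$ remains bounded as their number grows. Therefore
$$\limsup\frac{\Phi_T'(\xi)}{\|\xi\|^2}\le-\frac{\mu\vartheta}{kp}+C\mu^2p^2\le-cp^{-8}.$$
By (4), $\nu^*<\nu-1/N$ for a suitable $N=O(p^8)$. ∎

For the exact question, we also use the values of $\xi$ within each cluster to store the state of a linear system.

**Theorem 8.** *There is an integer $r$, depending only on $\delta$ and $\nu$, such that admissibility of rational filters supported in $[-r,r]$ is undecidable. The admissible real filters with this support do not form a semialgebraic set.*

*Proof.* Let $M_1,\dots,M_7\in\mathbb R^{4\times4}$ and $y_*\in\mathbb R^4$ have norm at most one. Call a vector *reachable* if it is obtained by applying a product of these matrices, possibly empty, to $y_*$. We construct a filter with $r=5P$ such that:

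- (A) If every reachable $y$ has $|y_1|\ge|y_2|$, the filter is admissible.
- (B) If some reachable $y$ has $y_1=0\ne y_2$, it is not.

Let $U$ be the $20\times4$ matrix whose $j$th column is the indicator of group $j$ minus the indicator of group $5$. On any cluster, $Uy$ is balanced. The left inverse $L=(U^\top U)^{-1}U^\top$ annihilates constants.

For a cell $K$, put $y_K=L\xi|_K$, and let $K^-$ be its predecessor in its chain. For a small fixed rational $\mu\le1/2$, define
$$p_K=\begin{cases}\mu M_\sigma y_{K^-}&\text{if }K^-\text{ has letter }\sigma\ne0,\\ \mu\bar\xi_{K^-}y_*&\text{if }K^-\text{ has letter }0,\\0&\text{if }K\text{ begins its chain.}\end{cases}$$
Obtain $\xi'$ from $\xi$ by subtracting $Up_K$ on each cell. This preserves cell means. Put
$$\Theta_S(\xi)=\sum_{\sigma(K)=0}\big(2y_{K,1}^2-y_{K,2}^2\big).$$

1) *Claim 1: For a suitable correction $\Omega_S$, some filter has forms agreeing on strands with $\Psi'_S(\xi)=\Phi_S(\xi')+\mu\Theta_S(\xi)+\Omega_S(\xi)$.* By Theorem 5(b),
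$$\Phi_T(\xi')-\Phi_T(\xi)=\chi\sum_K\big(\|Up_K\|^2-2\langle\xi|_K,Up_K\rangle\big).$$
Add $\mu\Theta_T$ to this form. The resulting entries are $O(\mu)$, vanish beyond lag one, and depend only on the two labels. Let $b_\ell$ be the diagonal entry at label $\ell$. For each point $i$ of a cell, choose two other points $i',i''$ of its group by a fixed rule. Set
$$\Omega_S(\xi)=-\sum_ib_{\ell(i)}(\xi_i-\xi_{i'})(\xi_i-\xi_{i''}).$$
This cancels the diagonal. By (5), $\Psi_T'-\Phi_T$ is then given by a symmetric kernel $\Gamma$ supported in $D_1$, with $\|\Gamma\|_1=O(\mu)$. Lemma 6(b) supplies the filter, with forms $\Phi_S'$. All constants are uniform in $M_\sigma$ and $y_*$.

2) *Claim 2: Statement (A) holds.* Let $S$ be finite, and write $\mathcal Q'=\mathcal Q(\xi')$. The residuals $r_K=y_K-p_K=L\xi'|_K$ satisfy $\sum_K\|r_K\|^2\le C\mathcal Q'$. Since $\xi-\xi'$ is constant on groups, $|\Omega_S|\le C\mu\mathcal Q'$.

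Let $\hat y_K$ solve the same recursion as $y_K$, with the same cell means and zero residuals. Each $\hat y_K$ is a multiple of a reachable vector, so $|\hat y_{K,2}|\le|\hat y_{K,1}|$. This implies
$$2y_{K,1}^2-y_{K,2}^2\ge-4\|y_K-\hat y_K\|^2.$$
Omitting predecessor terms at the start of a chain, we have
$$\|y_K-\hat y_K\|\le\|r_K\|+\tfrac12\|y_{K^-}-\hat y_{K^-}\|.$$
Taking $\ell^2$ norms along chains gives $\Theta_S\ge-C\mathcal Q'$. Hence $\Psi_S'\ge(c_0-C\mu)\mathcal Q'$.

The family $\Phi_S'-\Psi_S'$ is $30$-local, vanishes on strands, and has norm $O(\mu)$. Its absolute value is therefore at most $C\mu B_{30}(\xi)$. To bound this quantity, put $v_K=\max\{0,\|y_K\|-|\bar\xi_K|\}$. Then
$$v_K\le\|r_K\|+\tfrac12v_{K^-}+|\bar\xi_K-\bar\xi_{K^-}|,$$
so $\sum_Kv_K^2\le C\mathcal Q'$. For $i\in K$,
$$|\xi_i-\xi_i'|\le C\|p_K\|\le C\big(|\xi_i'|+|\xi_i'-\bar\xi_K|+v_K+\|r_K\|\big).$$
Thus $B_{30}(\xi)\le C(B_{30}(\xi')+\mathcal Q')\le C\mathcal Q'$. We conclude that $\Phi_S'\ge(c_0-C\mu)\mathcal Q'\ge0$.

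3) *Claim 3: Statement (B) holds.* Let the word $\mathsf w$ reach a vector with $y_1=0\ne y_2$. Let $T$ spell $\cdots0\mathsf w0\mathsf w\cdots$. Put $\xi|_K=1+Uy_K$, where $y_K$ is the periodic solution with means one and zero residuals. Then $\xi'=1_T$, the terms of $\Omega_T$ vanish, and every period contributes the same negative amount to $\Theta_T$. After truncation to many periods, $\Phi_T(\xi')$ stays bounded. So $\Phi_T'(\xi)$ is eventually negative.

4) *Claim 4: Admissibility is undecidable.* Given seven pairs of words $(\mathsf u_\sigma,\mathsf v_\sigma)$ over $\{1,2\}$, it is undecidable whether some nonempty sequence of indices makes the two concatenations equal [18]. Let $[\mathsf u]$ be the value of $\mathsf u$ in base three. Starting from $(0,0,1,1)$, let letter $\sigma$ act by
$$(X,Y,z,e)\mapsto\big(3^{|\mathsf u_\sigma|}X+[\mathsf u_\sigma]z,\ 3^{|\mathsf v_\sigma|}Y+[\mathsf v_\sigma]z,\ z,\ 0\big).$$
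Use the coordinates $y=(X-Y+e,z,Y,e)$. Every reachable vector has $y_2=1$ and integer $y_1$, and $y_1=0$ exactly at solutions. Scale the matrices and the initial vector by positive rationals to have norm at most one. This preserves $y_1/y_2$. By (A) and (B), the filter is admissible exactly when the instance has no solution.

5) *Claim 5: The admissible set is not semialgebraic.* For $\tau>0$, take
$$M_\sigma y=\tfrac13(y_1+2y_2,y_2,0,0),\qquad y_*=\frac{(-2\tau,1,0,0)}{2\tau+1}.$$
After $j$ steps, $y_1/y_2=2(j-\tau)$. The real filter of Lemma 6(b) depends semialgebraically on $\tau$. It is admissible at $\tau=\frac12,\frac32,\dots$ and inadmissible at $\tau=1,2,\dots$. A semialgebraic subset of the line cannot alternate infinitely often. ∎

These theorems have several consequences for certification.

- No LMI whose data depend semialgebraically on the filter is exact for all input lengths, whatever its size and its number of multipliers. By the Tarski–Seidenberg theorem, the filters that it certifies form a semialgebraic set.
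- Searching an unbounded hierarchy does not give an exact test either. Inadmissible rational filters can be enumerated through (1). So every sound system of finite, checkable certificates misses some admissible filter.
- Fixing the input length does not make the problem easy. In the unary case of Theorem 7, violations appear at polynomial length. Deciding the sector bound at a given length is therefore coNP-hard.
- The difficulty comes from passing from Lipschitz bounds to asymmetric sectors. The Lipschitz constant of the same layer, over all lengths, is $\max_\theta|\hat h(\theta)|$.
- The lower bounds extend to images, by using a filter with one nonzero row.

## V. Conclusion

We classified the cost of sharpening the layerwise dissipativity certificate for one filter followed by one activation. The problem passes from coNP-complete to PSPACE-complete to undecidable as the required precision increases. All three lower bounds come from a single filter whose critical activation patterns spell arbitrary words.

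The filters constructed here are long, and the results do not rule out efficient approximation to a fixed accuracy. They also assume that the smallest activation slope is zero. Writing a leaky ReLU as a linear term plus a ReLU transfers the lower bounds to supply rates with convolutional $\mathbf S$ and $\mathbf R$. The leaky case with scalar passivity indices remains open.
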